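\documentclass{article}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{When does the liar win?\\ Short proofs of a consensus criterion and a quasi-invariant limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two principal results of Glendinning, Gomes and Wolfram on consensus control by a liar. The first states that a liar whose penalty for lying is below an explicit threshold brings a bounded confidence population to their goal opinion. For the discrete-time model with $N$ agents and time-step $\Delta t\leq N/(N-1)$, we deduce this from a single one-step inequality. The inequality also gives a geometric rate, and a threshold at least as large as the original one. The original statement leaves the restriction on $\Delta t$ implicit, and we show that some restriction is necessary. The second result states that the Taylor remainders vanish in the passage from the Boltzmann to the Fokker-Planck equation. When the noise is a rescaling of a fixed centred random variable of finite variance, we obtain this for all $C^2$ test functions from one application of dominated convergence.
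\end{abstract}

\section{Introduction}

In bounded confidence models of opinion dynamics \cite{krause}, people ignore views that are far from their own, and a population may split into clusters. It is natural to ask whether an interested party can prevent this and select the final opinion. The question has been studied for strategic agents \cite{campaign,kurz} and for controlled leaders \cite{wongkaew,paolucci}. For large populations it has been studied through Boltzmann-type control \cite{ahp,apz}, which builds on the kinetic model of Toscani \cite{toscani}.

Glendinning, Gomes and Wolfram \cite{ggw} give the control to a \emph{liar}, who shows a separate apparent opinion to each agent and pays a penalty of weight $\nu$ for departing from the truth; see also the review \cite{review}. No statement in \cite{ggw} is labelled a theorem. We take its main result to be the consensus guarantee \cite[Proposition 5.1]{ggw}: under bounded confidence, all opinions converge to the liar's goal if $\nu$ is below an explicit value $\tilde\nu$. The kinetic part of that paper rests on a second result, \cite[Proposition 4.3]{ggw}, which removes the remainder terms in the quasi-invariant limit. We prove both, without using any result of \cite{ggw}.

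Our consensus proof never determines whether a lie is told. The liar's decision rule bounds an agent's next opinion by the same quantity whether the lie is accepted or rejected, and this bound is already a contraction. In the kinetic proof, one random variable dominates both kinds of interaction, so the two remainders are handled together and no higher moments are needed. In each case we spell out a hypothesis which \cite{ggw} uses but does not list in the proposition. These are a bound on the time-step, $\Delta t\leq N/(N-1)$, and the requirement that the noise is a rescaling of a fixed random variable. Remarks \ref{rem:step} and \ref{rem:noise} show that neither can simply be deleted.

Section \ref{sec:earlier} reviews the existing arguments and the ideas that we borrow. Section \ref{sec:micro} sets out the microscopic model and proves consensus. Section \ref{sec:kinetic} treats the quasi-invariant limit, and Section \ref{sec:conclusion} contains some closing comments.

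\section{Existing approaches}\label{sec:earlier}

The consensus argument in \cite{ggw} finds the values of $\nu$ for which the liar chooses, at the first time-step, to influence the most distant agent. It then asserts that the liar influences every other agent too, and appeals to contraction of the dynamics for later times. Convergence to the goal is not derived explicitly. The assertion about the other agents can fail (Remark \ref{rem:skip}), so a complete proof has to allow for agents whom the liar leaves alone. Our proof does this with two familiar ideas. One is to follow the largest distance to the leading agent, as is done for instance in \cite{paolucci}. The other is to read stability off the cost that a receding horizon controller evaluates, as is usual in model predictive control \cite{mayne}. The lie at the edge of the confidence interval, and the calculation of its cost, are taken from \cite{ggw}.

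For the kinetic limit, the shortest earlier argument that we know for these models is that of Toscani \cite[Section 4]{toscani}. It uses H\"older continuity of $\varphi''$ of order $\delta$, separates drift from noise by a power inequality, and computes a moment of order $2+\delta$. In \cite{ggw}, this argument is cited for the truth-tellers' remainder. The liar's remainder is estimated separately, through the Cauchy-Schwarz inequality and a moment of order $4+2\delta$. We replace these steps by dominated convergence. Pairing a finite variance with uniform continuity of $\varphi''$ is a classical device, familiar from Trotter's proof of the central limit theorem \cite{trotter}, and we claim only its application to this model.

\section{Bounded confidence control}\label{sec:micro}

\subsection{Microscopic model}

We recall the model of \cite[Section 5.1]{ggw}. There are $N\geq2$ agents. Agent 1 is the liar and has the fixed goal opinion $x_d\in\mathcal I=[-1,1]$. The truth-tellers $i=2,\dots,N$ have initial opinions $x_i^0\in\mathcal I$. Let $R>0$ be the confidence radius, let $P(r)=\chi(|r|\leq R)$ with $\chi$ the indicator function, and put $h=\Delta t/N$. If the liar shows $y_i^n$ to agent $i$ at time-step $n$, then
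\begin{equation}\label{eq:dynamics}
x_i^{n+1}=x_i^n+hA_i^n+hP(y_i^n-x_i^n)(y_i^n-x_i^n),
\qquad A_i^n=\sum_{j=2}^N P(x_j^n-x_i^n)(x_j^n-x_i^n).
\end{equation}
We say that $y_i^n$ is \emph{heard} if $|y_i^n-x_i^n|\leq R$.

To describe the control, fix $i$ and $n$ and write
\[
x=x_i^n,\qquad z=x+hA_i^n,\qquad F(y)=z+h(y-x).
\]
The agent moves to $F(y)$ if the apparent opinion $y$ is heard, and to $z$ if it is not. The liar forms a candidate lie $p$ by solving a linear equation for $\tilde y$ and projecting onto the confidence interval:
\begin{equation}\label{eq:candidate}
\tilde y=x_d-\frac h\nu\bigl(F(\tilde y)-x_d\bigr),\qquad p=\mathbb P_{[x-R,x+R]}(\tilde y).
\end{equation}
They then choose $y_i^n=p$ if
\begin{equation}\label{eq:test}
(F(p)-x_d)^2+2\nu(p-x_d)^2<(z-x_d)^2,
\end{equation}
and tell the truth, $y_i^n=x_d$, otherwise.

Let $d=\max_i|x_i^0-x_d|$, and let $K$ be an agent attaining this maximum. The claim of \cite[Proposition 5.1]{ggw} is that $x_i^n\to x_d$ for every $i$ whenever $0<\nu<\tilde\nu$, where
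\begin{equation}\label{eq:tildenu}
\tilde\nu=\frac{hR\left(d-\tfrac12hR+h\operatorname{sgn}(x_K^0-x_d)A_K^0\right)}{(d-R)^2}.
\end{equation}

\subsection{Consensus at the goal opinion}

Our threshold and contraction factor are
\[
\nu_*=\begin{cases}\dfrac{hR\left(d-\frac12hR\right)}{(d-R)^2}&\text{if }d>R,\\[2mm] \infty&\text{if }d\leq R,\end{cases}
\qquad q=\sqrt{(1-hs)^2+2\nu(1-s)^2},\quad\text{where } s=\frac{R}{\max\{d,R\}}.
\]

\begin{proposition}\label{prop:consensus}
Let $0<\Delta t\leq N/(N-1)$. If $0<\nu<\nu_*$, and in particular if $0<\nu<\tilde\nu$, then $q<1$ and the solution of \eqref{eq:dynamics}--\eqref{eq:test} satisfies
\[
|x_i^n-x_d|\leq q^nd,\qquad i=2,\dots,N,\quad n\geq1.
\]
Hence the population reaches consensus at $x_d$.
\end{proposition}

\textbf{Proof}: Translate the opinions so that $x_d=0$. Since agent $K$ is the furthest from $0$, we have $\operatorname{sgn}(x_K^0)A_K^0\leq0$, so $\nu<\tilde\nu$ implies $\nu<\nu_*$. If $d>R$, then $\nu<\nu_*$ rearranges to $(d-hR)^2+2\nu(d-R)^2<d^2$, which says that $q<1$. If $d\leq R$, then $q=1-h$. In both cases $0\leq 1-h\leq q<1$.

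By induction, it suffices to show that if $|x_j^n|\leq M\leq d$ for all $j$, then $|x_i^{n+1}|\leq qM$. Let $S$ be the set of truth-tellers $j\neq i$ within distance $R$ of $x=x_i^n$. Then
\[
F(y)=w+hy,\qquad \tilde y=-\frac{hw}{\nu+h^2},\qquad\text{where}\quad w=\bigl(1-h(|S|+1)\bigr)x+h\sum_{j\in S}x_j^n.
\]
The weights in $w$ sum to $1-h$, and they are non-negative because $h(N-1)\leq1$. Thus $|w|\leq(1-h)M$.

Suppose that $|x|\leq R$. The confidence interval contains $0$, so either choice $y\in\{0,p\}$ is heard and lies between $0$ and $\tilde y$. Then $hy$ lies between $0$ and $-w$, and $|x_i^{n+1}|=|w+hy|\leq|w|\leq qM$.

Otherwise, by symmetry, we may take $x>R$. Every opinion appearing in $w$ is now positive, so $w\geq0$, $\tilde y\leq0$ and $p=x-R\in(0,M-R]$. If \eqref{eq:test} holds, the agent moves to $F(p)$. If it fails, the truth is not heard and the agent moves to $z$, where $z^2\leq F(p)^2+2\nu p^2$. Whichever occurs,
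\begin{equation}\label{eq:key}
(x_i^{n+1})^2\leq(w+hp)^2+2\nu p^2\leq(M-hR)^2+2\nu(M-R)^2\leq q^2M^2,
\end{equation}
where the last step uses $sM\leq R<M$ and $h\leq 1$. $\blacksquare$

The proof is unchanged if lies are also confined to $\mathcal I$, by projecting onto $[x-R,x+R]\cap\mathcal I$ in \eqref{eq:candidate}. Indeed, \eqref{eq:dynamics} is then a convex combination of points of $\mathcal I$, so opinions stay in $\mathcal I$. The smaller interval therefore still contains the goal opinion in the first case of the proof, and still has left endpoint $x-R$ in the second.

The following remarks are not needed for the proof. In all of them $x_d=0$.

\begin{remark}
No threshold depending only on $h$, $R$ and $d$ can exceed $\nu_*$. If all truth-tellers start at $d>R$, then \eqref{eq:test} reads $(d-hR)^2+2\nu(d-R)^2<d^2$. For $\nu\geq\nu_*$ this fails and nobody ever moves. The corresponding observation for an isolated extreme agent is made in \cite{ggw}. For $d>R$ we have $\nu_*-\tilde\nu=h^2R|A_K^0|/(d-R)^2$, so our range of $\nu$ is strictly larger whenever $A_K^0\neq0$.
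\end{remark}

\begin{remark}\label{rem:skip}
The condition $\nu<\tilde\nu$ does not make the liar influence every agent. Take $N=4$, $\Delta t=0.8$, $R=0.5$ and initial opinions $1$, $-0.99$, $-0.5$, so that $\tilde\nu=0.38$. Let $\nu=0.36$. For the agent at $-0.99$ we find $z=-0.892$, $p=-0.49$ and $F(p)=-0.792$. The left side of \eqref{eq:test} is $0.800136$ and the right side is $0.795664$, so the lie is rejected. Inequality \eqref{eq:key} explains why this is harmless: the liar gives up on a distant agent only when that agent will be within $qM$ of the goal anyway.
\end{remark}

\begin{remark}\label{rem:step}
The statement of \cite[Proposition 5.1]{ggw} does not restrict $\Delta t$. However, its proof assumes that the dynamics contract, and the positivity of $\tilde\nu$ is obtained there for $\Delta t<2N/(2N+1)$. Proposition \ref{prop:consensus} covers all of that range. With no restriction the statement is false. Take $N=7$, $\Delta t=7/2$, $R=1/2$ and $\nu=1/4$, with three truth-tellers at each of $\pm1$, so that $\nu<\tilde\nu=7/8$. By symmetry the two groups are always at $\pm a_n$ for some $a_n\geq0$. The update rule gives $a_{n+1}\geq a_n-1/4$ if $a_n>1/2$, then $a_{n+1}\geq a_n/4$ if $1/4<a_n\leq1/2$, and $a_{n+1}\geq5a_n/4$ if $a_n\leq1/4$. Thus $a_n$ never vanishes and grows whenever it is small, so it cannot tend to $0$.
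\end{remark}

\section{Boltzmann-type control}\label{sec:kinetic}

\subsection{Quasi-invariant limit}

We turn to the kinetic model of \cite[Section 4]{ggw}, in which the interaction function depends only on the listener's opinion. Let $P,D:\mathcal I\to[0,1]$ be measurable, let $x_d\in\mathcal I$, and fix $\kappa,\zeta,\rho,c_T,c_L>0$. Let $0<\varepsilon\leq1$ be the scaling parameter. On meeting a truth-teller with opinion $x'$, or the liar, an agent with opinion $x$ moves by $\Delta_T$ or $\Delta_L$ respectively, where
\begin{equation}\label{eq:binary}
\begin{aligned}
\Delta_T&=\varepsilon b_T+\Theta^\varepsilon D(x),&\qquad b_T&=P(x)(x'-x),\\
\Delta_L&=\varepsilon b_L+\Theta^\varepsilon D(x),& b_L&=P(x)\frac{\kappa+P(x)}{\kappa+\varepsilon P(x)^2}(x_d-x).
\end{aligned}
\end{equation}
Writing $\langle\cdot\rangle$ for expectation, we assume that
\begin{equation}\label{eq:noise}
\Theta^\varepsilon=\sqrt{\varepsilon\zeta}\,Y,\qquad\langle Y\rangle=0,\qquad\langle Y^2\rangle=1,
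\end{equation}
for a fixed random variable $Y$. This includes the normal noise of \cite[Section 4.3]{ggw} and the noise of \cite{toscani}, where $Y$ is also required to be symmetric and to have a moment of order greater than two. It also includes rescaled bounded noise, which is used to keep opinions in $\mathcal I$.

Let $\varphi\in C^2(\mathcal I)$. Since unbounded noise can carry an opinion outside $\mathcal I$, we extend $\varphi$ to $\mathbb R$ with $\varphi''$ bounded and uniformly continuous, for example by continuing $\varphi''$ as a constant on either side. For a probability measure $f$ on $\mathcal I$, set
\[
\mathcal Q_\varepsilon(f,\varphi)=\frac1{c_T\varepsilon}\int_{\mathcal I^2}\langle\varphi(x+\Delta_T)-\varphi(x)\rangle\,df(x)\,df(x')+\frac{\rho}{c_L\varepsilon}\int_{\mathcal I}\langle\varphi(x+\Delta_L)-\varphi(x)\rangle\,df(x).
\]
The scaled Boltzmann equation of \cite{ggw} for the truth-tellers' distribution is
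\begin{equation}\label{eq:boltzmann}
\frac d{dt}\int_{\mathcal I}\varphi\,df=\mathcal Q_\varepsilon(f,\varphi).
\end{equation}

\subsection{Fokker-Planck equation}

Let $E(x,\Delta)=\varphi(x+\Delta)-\varphi(x)-\Delta\varphi'(x)-\frac12\Delta^2\varphi''(x)$. Expanding $\mathcal Q_\varepsilon$ to second order leaves the remainders
\[
R_1(\varepsilon)=\frac1{c_T\varepsilon}\int_{\mathcal I^2}\langle E(x,\Delta_T)\rangle\,df(x)\,df(x'),\qquad
R_2(\varepsilon)=\frac\rho{c_L\varepsilon}\int_{\mathcal I}\langle E(x,\Delta_L)\rangle\,df(x),
\]
which appear in Lagrange form in \cite{ggw}. The claim of \cite[Proposition 4.3]{ggw} is that they tend to zero when $\varphi''$ is H\"older continuous. Continuity is enough.

\begin{proposition}\label{prop:remainder}
Assume \eqref{eq:noise}. For every $\varphi\in C^2(\mathcal I)$, extended as above, $R_1(\varepsilon)\to0$ and $R_2(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly over probability measures $f$ on $\mathcal I$.
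\end{proposition}

\textbf{Proof}: Let $W=2(1+1/\kappa)+\sqrt\zeta\,|Y|$ and $\omega(r)=\sup_{|u-v|\leq r}|\varphi''(u)-\varphi''(v)|$. Both increments in \eqref{eq:binary} satisfy $|\Delta|\leq\sqrt\varepsilon\,W$, and Taylor's theorem gives $|E(x,\Delta)|\leq\frac12\Delta^2\omega(|\Delta|)$. Therefore
\begin{equation}\label{eq:remainder}
|R_1(\varepsilon)|+|R_2(\varepsilon)|\leq\frac12\left(\frac1{c_T}+\frac\rho{c_L}\right)\left\langle W^2\,\omega(\sqrt\varepsilon\,W)\right\rangle.
\end{equation}
The right side tends to zero by dominated convergence, because $\langle W^2\rangle<\infty$, $\omega$ is bounded and $\omega(0+)=0$. $\blacksquare$

If $\varphi''$ is H\"older continuous of order $\delta$ and $\langle|Y|^{2+\delta}\rangle<\infty$, then \eqref{eq:remainder} is $\mathcal O(\varepsilon^{\delta/2})$, so the rate in \cite{toscani,ggw} is retained.

The Fokker-Planck equation of \cite{ggw} is
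\begin{equation}\label{eq:fp}
\partial_tf+\partial_x\left[\left(\frac{\mathcal H[f]}{c_T}+\frac{\rho\,\mathcal K}{c_L}\right)f\right]=\frac\zeta2\left(\frac1{c_T}+\frac\rho{c_L}\right)\partial_{xx}(D^2f),
\end{equation}
where $\mathcal H[f](x)=P(x)\int_{\mathcal I}(x'-x)\,df(x')$ and $\mathcal K(x)=P(x)(1+P(x)/\kappa)(x_d-x)$. We understand it in the weak form $\frac d{dt}\int_{\mathcal I}\varphi\,df=\mathcal Q_0(f,\varphi)$ for all $\varphi\in C^2(\mathcal I)$, with
\[
\mathcal Q_0(f,\varphi)=\int_{\mathcal I}\left[\left(\frac{\mathcal H[f]}{c_T}+\frac{\rho\,\mathcal K}{c_L}\right)\varphi'+\frac\zeta2\left(\frac1{c_T}+\frac\rho{c_L}\right)D^2\varphi''\right]df.
\]

\begin{corollary}
Under the assumptions of Proposition \ref{prop:remainder}, $\mathcal Q_\varepsilon(f,\varphi)\to\mathcal Q_0(f,\varphi)$ uniformly in $f$. Suppose also that $P$ and $D$ are continuous and that, along a sequence $\varepsilon\to0$, probability measures $f^\varepsilon(t)$ on $\mathcal I$ solving \eqref{eq:boltzmann} converge weakly to $f(t)$ for every $t\geq0$. Then $f$ is a weak solution of \eqref{eq:fp}.
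\end{corollary}

\textbf{Proof}: For either interaction, $\langle\Delta\rangle=\varepsilon b$ and $\langle\Delta^2\rangle=\varepsilon\zeta D^2+\varepsilon^2b^2$. Moreover $\int_{\mathcal I}b_T\,df(x')=\mathcal H[f]$, and $b_L=\mathcal K+\mathcal O(\varepsilon)$ uniformly in $x$. Hence $\mathcal Q_\varepsilon=\mathcal Q_0+R_1+R_2+\mathcal O(\varepsilon)$ uniformly in $f$, and Proposition \ref{prop:remainder} gives the first claim. If $P$ and $D$ are continuous, then $\mathcal Q_0(\cdot,\varphi)$ is bounded and weakly continuous. Bounded convergence then lets us pass to the limit in the time integral of \eqref{eq:boltzmann}. $\blacksquare$

\begin{remark}\label{rem:noise}
It is not enough to prescribe only the mean and variance of $\Theta^\varepsilon$. For small $\varepsilon$, let $\Theta^\varepsilon$ take each of the values $\pm1/4$ with probability $8\varepsilon\zeta$ and be zero otherwise. It has mean $0$ and variance $\varepsilon\zeta$. For $\varphi(x)=x^4$ we have $E=4x\Delta^3+\Delta^4$, so that $R_1(\varepsilon)\to\frac{\zeta}{16c_T}\int_{\mathcal I}D^4\,df$ for fixed $f$. This limit is positive when, for example, $D(x)=1-x^2$ and $f$ has a density.
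\end{remark}

\section{Conclusion}\label{sec:conclusion}

For time-steps $\Delta t\leq N/(N-1)$, the consensus guarantee of \cite{ggw} follows from the liar's own decision rule. Inequality \eqref{eq:key} gives convergence, a geometric rate, and the best threshold that depends only on $h$, $R$ and $d$. For rescaled noise of finite variance, the remainders in the quasi-invariant limit are controlled by the single bound \eqref{eq:remainder}. We have not determined the critical value of $\nu$ for a given initial configuration. It would be interesting to know how far it can exceed $\nu_*$ when extreme agents are first drawn inwards by their neighbours.

\end{document}
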